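# Injectivity radius and volume bound the embedding dimension only for surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bates and Portegies bounded the number of Laplacian eigenfunctions needed to embed a closed Riemannian manifold in terms of its dimension, volume, injectivity radius and Ricci curvature. We determine when the curvature hypothesis can be dropped. In every dimension $n\ge3$ it cannot: there are manifolds of unit volume and uniformly positive injectivity radius on which arbitrarily many of the first eigenfunctions all fail to separate the same two points. For surfaces it can, and the number needed is at most linear in $\mathrm{area}/\mathrm{inj}^2$ up to a logarithmic factor.

## 1. Introduction

Throughout, $M$ is a closed, connected, smooth Riemannian manifold of volume $V(M)$. We write $\Delta=-\operatorname{div}\operatorname{grad}$, with eigenvalues $0=\lambda_0<\lambda_1\le\cdots$. An orthonormal eigenbasis $\{\varphi_j\}$ defines maps
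$$\Phi^m=(\varphi_1,\dots,\varphi_m):M\to\mathbb R^m .$$
Following Bates [2], the *embedding dimension* of $M$ is the least $m$ such that $\Phi^m$ is an embedding for some eigenbasis. Requiring this for all eigenbases gives the *maximal embedding dimension*.

Finiteness of these numbers goes back to Bérard [3]; see also Bérard, Besson and Gallot [4]. Building on the local charts of Jones, Maggioni and Schul [10], Bates bounded them in terms of the dimension, the volume, and lower bounds for the injectivity radius and the Ricci curvature. Portegies [17] independently obtained almost isometric embeddings under the same hypotheses.

Which of these data are needed? Bates showed with stretched flat tori that neither the injectivity radius nor the volume can be omitted. This leaves the curvature, and there is reason to think it superfluous. Croke's isoperimetric inequality [6] gives heat kernel upper bounds and eigenvalue growth without any curvature assumption, and these suffice to separate distant points. Curvature is essential to the known proofs only at small scales, where it supplies harmonic coordinates. We settle the question in every dimension.

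We first need some notions concerning cones. A metric $h$ on $S^2$ is the *link* of the cone $C(h)=dr^2+r^2h$. If $\Delta_hY=\alpha(\alpha+1)Y$ with $\alpha\ge0$, we call $\alpha$ the *exponent* of $Y$. On the cone,
$$\Delta(r^pY)=-(p-\alpha)(p+\alpha+1)\,r^{p-2}Y. \tag{1}$$
If the Gaussian curvature satisfies $K_h<1$, the sectional curvature of $C(h)$ is nonpositive and vanishes exactly on the planes containing $\partial_r$.

The index form of a geodesic segment $\gamma$ is $I(X)=\int|X'|^2-\langle R(X,\gamma')\gamma',X\rangle$. We impose no boundary conditions on $X$. For $K_h<1$, a *filling* of $h$ is a smooth metric on $\mathbb R^3$ such that

- (F1) it equals $C(h)$ outside a compact set;
- (F2) no geodesic ray is bounded;
- (F3) $I\ge0$ on every geodesic segment whose endpoints lie outside a certain compact set.

In particular, a filling has no conjugate points. A *dipole* is a distribution $u(\varphi)=d\varphi_0(v)$ with $v\neq0$.

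Let $Y$ be an eigenfunction of $h$ with exponent $\alpha>0$. We call $(h,Y)$ *attainable* if there are a filling of $h$, a dipole $u$, an integer $J\ge0$ and a distribution $w$ such that
$$\Delta^{J+1}w=u,\qquad w=r^pY+O(r^{p'})\quad(r\to\infty),\qquad p'<p=2J-1-\alpha\in(-3,0). \tag{2}$$
The potential $\Delta^Jw$ of the dipole then decays like $r^{-1-\alpha}$. Our first result says that this decay can be arbitrarily fast while the cone at infinity stays fixed.

**Theorem 1.** *There are a rotationally symmetric metric $h_\infty$ on $S^2$ and attainable pairs $(h_\infty,Y_i)$ whose exponents $\alpha_i$ and angular frequencies tend to infinity, with $\alpha_{i+1}-\alpha_i\to0$.*

Now consider the class
$$\mathcal M(n,i_0)=\{M\mid \dim M=n,\ \operatorname{inj}(M)\ge i_0,\ V(M)=1\}.$$
The main result is the following.

**Theorem 2 (Unbounded embedding dimension).** *For each $n\ge3$ there is $i_0>0$ with the following property. For every $m$ there are $M\in\mathcal M(n,i_0)$, diffeomorphic to $S^3\times T^{n-3}$, and points $x\ne y$ such that $\Phi^m(x)=\Phi^m(y)$ for every choice of eigenbasis.*

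Surfaces behave in the opposite way.

**Theorem 3 (Curvature-free bound for surfaces).** *There is an absolute constant $C$ such that every closed connected surface has maximal embedding dimension at most*
$$C\,A\log^2(2+A),\qquad A=V(M)/\operatorname{inj}(M)^2 .$$

The stretched tori of [2] have embedding dimension at least $A/2$, so only the logarithm could be improved.

### 1.1. Outline and related constructions

We vary the link with the scale and make the field of a dipole follow one eigenfunction of the link, occasionally passing to another. Avoiding conjugate points requires the link to grow, and growth tends to lower its eigenvalues. We must nevertheless send the eigenvalue to infinity while the total growth stays finite.

The way out is that growth is needed only on average along geodesic segments. A corrugation of the link at twice the wave number of an eigenfunction moves its eigenvalue at first order, but almost cancels along every geodesic.

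Links that vary with the scale were used under lower Ricci bounds by Perelman [15] and by Colding and Naber [5]. Passing between modes through small changes of coefficients goes back to Pliś [16]. The closest recent constructions are those of Kalaj and Mitrović [11] and OpenAI [14], which concern harmonic functions under nonnegative Ricci curvature. Resonant corrugations are familiar from von Neumann and Wigner [13]. Lemma 2 is a transversality statement in the spirit of [1, 18]. The proof of Theorem 3 uses the averaging idea of Hopf [9] and Green [7], and truncates the heat kernel as in [2, 4, 17].

## 2. Proof of Theorem 1

### 2.1. Polyharmonic functions

A metric on $\mathbb R^3$ is *conical* if it is measurable, uniformly equivalent to the Euclidean metric, and equal to $dr^2+(r-r_0)^2h$ outside a ball. The cone $C(h)$ is an example. Let $Z_i$ be an eigenbasis of $h$, with exponents $\nu_i$. The numbers $\nu_i+2j$, $j=0,1,\dots$, are the *degrees* of $h$.

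Let $H_b$ be the Sobolev space with norm $\|(1+r)^{-b-3/2}(|P|+(1+r)|\nabla P|)\|_{L^2}$.

**Theorem 4 (Lockhart–McOwen [12]).** *For a conical metric and $b\notin\{\nu_i,-1-\nu_i\}$, the map $\Delta:H_b\to H_{-1-b}^*$ is Fredholm. It is invertible for $-1<b<0$. For $b>0$ it is onto, with kernel of dimension $\#\{i:\nu_i<b\}$.*

Measurable coefficients on a compact set are harmless here, since the Lax–Milgram theorem supplies the local parametrix.

Suppose $a>0$ is not a degree, and put $J=\lfloor a/2\rfloor$. Let $\mathcal P_a(g)$ consist of the $P$ with $\Delta^{J+1}P=0$ and $\Delta^lP\in H_{a-2l}$ for $l\le J$.

**Lemma 1.**

*(a) The dimension of $\mathcal P_a(g)$ is the number of degrees below $a$, with multiplicity. For $g=C(h)$, a basis is given by the functions $r^{\nu_i+2j}Z_i$ of degree below $a$.*

*(b) The space $\mathcal P_a(g)$ varies smoothly when the coefficients of $g$ vary smoothly in $L^\infty$. It varies continuously in $L^2_{\rm loc}$ along uniformly equivalent metrics that converge almost everywhere and agree outside a fixed ball.*

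*(c) If $g$ is smooth and $E\in C_c^\infty$ is orthogonal to $\mathcal P_a(g)$, then $E=\Delta^{J+1}v$ for a smooth $v=O(r^{2J-1-a})$.*

*Proof.* The space is the kernel of a triangular system whose diagonal entries are surjective Fredholm operators. This gives (a) and smooth dependence.

For continuity, the estimate $\sum_l\|\Delta^lP\|_{H_{a-2l}}\le C\sum_l\|\Delta^lP\|_{L^2(B)}$ holds uniformly for a fixed large ball $B$. By Rellich's theorem, bases orthonormal in $\bigoplus_l L^2(B)$ subconverge to an orthonormal system in the limit space. It is a basis by (a).

Part (c) is the Fredholm alternative for $\Delta^{J+1}$ between the weights $2J-1-a$ and $-3-a$. ∎

In (2) we may use any $J$ for which $p\in(-3,0)$. Indeed, one lowers $J$ by applying $\Delta$, and raises it by using (1) and invertibility for weights in $(-1,0)$. Attainability is also unaffected by a shift of $r$, or by a diffeomorphism of $S^2$ isotopic to the identity.

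For $w=r^pY$ on $g=C(h)$, with $p$ as in (2), and a symmetric 2-tensor $k$ compactly supported in $\{r>0\}$, put
$$D(k,P)=\int P\,\frac{d}{d\epsilon}\Big|_{0}\Delta_{g+\epsilon k}^{J+1}w\;dV .$$

**Lemma 2.** *Let $P$ be a linear combination of functions $r^{\nu_i+2j}Z_i$ of degree at most $\alpha$. If $D(k,P)=0$ for all smooth $k$ supported in $\{1<r<e\}$, then $P$ is constant.*

*Proof.* For trace-free $k$, integration by parts gives $D(k,P)=-\int\langle k,S\rangle$, where $S$ is the symmetric product
$$S=\sum_{l=0}^J d(\Delta^lP)\odot d(\Delta^{J-l}w).$$
So $S$ is pointwise a multiple of $g$. Different degrees contribute different powers of $r$. We may therefore assume $P=r^\beta\sum_jZ^j$, where $\beta\le\alpha$ and $Z^j$ is zero or has exponent $\beta-2j$.

By (1), $\Delta^l(r^\beta Z^j)\,\Delta^{J-l}w=t_{jl}\,r^{\beta-1-\alpha}Z^jY$, where $t_{j0}\neq0$ and
$$t_{j,l+1}=-\frac{(j-l)(\beta-j-l+\frac12)}{(l+1)(\alpha-l-\frac12)}\,t_{jl}.$$
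Put $U=\sum t_{jl}Z^j$ and $U'=\sum(\beta-2l)t_{jl}Z^j$.

The part of $S$ tangent to $S^2$ is proportional to $dU\odot dY$, which is never definite. Hence $S=0$. Since $dY\ne0$ on a dense set, $U$ is constant. The mixed part of $S=0$ now reads $U'dY=YdU'$, so $U'$ is a constant multiple of $Y$ by unique continuation.

Constancy of $U$ gives $(\beta-2j)\sum_lt_{jl}Z^j=0$ for each $j$. Thus $U'=2\sum_{j\ge1}e_jZ^j$, where, by the Chu–Vandermonde identity,
$$e_j=\sum_l(j-l)t_{jl}=j\,t_{j0}\prod_{i=1}^{j-1}\frac{\alpha-\beta+i}{\alpha-i+\frac12}\ne0 .$$
For $j\ge1$ the exponent $\beta-2j$ is less than $\alpha$, so $Z^j=0$. Then $Z^0=U/t_{00}$ is constant, and so is $P$. ∎

### 2.2. Moving the link

Let $(h_s,Y_s)$, $0\le s\le1$, be a smooth family of metrics with $K_{h_s}<1$ and eigenfunctions with exponents $\alpha(s)>0$. We call it *admissible* if the following hold.

- (A1) $\int\dot h_s(\gamma',\gamma')>0$ along every unit speed $h_s$-geodesic of length $\pi/2$.
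- (A2) Either the family is a dilation, $(h_s,Y_s)=(c(s)^2h_0,Y_0)$, or all $Y_s$ lie in one symmetry sector, in which $Y_s$ is, up to scale, the only eigenfunction with exponent in $\{\alpha(s),\alpha(s)-2,\dots\}$.

A *sector* is the space of functions $\psi(y)\cos\xi\theta$ with $\xi$ fixed, if the $h_s$ are metrics of revolution. If they share a finite reflection group, it is a space of functions with prescribed parities. For a dilation we take the sector to be $\mathbb RY_0$. The lowest eigenfunction of a sector is simple, so it always satisfies (A2).

**Proposition 1.** *If the family is admissible and $(h_0,Y_0)$ is attainable, then so is $(h_1,Y_1)$. The same holds for $(h_1,Y')$ whenever $Y'$ is a nonconstant eigenfunction with exponent $\alpha'\in(\alpha(1)-\frac12,\alpha(1))$.*

We refer to the second assertion as *dropping* to $Y'$.

*Proof.* By compactness, it suffices to pass from $s$ to $s+\epsilon$ when both are near a given $s_0$, with a drop allowed at the end. Write $h,Y,\alpha$ for the data at $s_0$. Put $J=\lfloor\alpha/2\rfloor$ and $p(s)=2J-1-\alpha(s)$, so that $p(s)\in(-3,-\frac12)$ near $s_0$. Choose $a>\alpha$ so that $(\alpha,a]$ contains no degree of $h$. Choose $\eta>0$ so that $B=\dot h-2\eta h$ still has the positivity in (A1).

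*Step 1: a transition between two cones.* Put $t=\log r$ and let $T$ be large. Let $\sigma(t)=\sigma_0(t/T)$, where $\sigma_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Choose a smooth $b\ge0$ of integral one, supported in $(-1,T+2)$, with
$$b\ge\tfrac1{10}\ \text{ on }[0,2],\qquad b\ge\tfrac1{4T}\ \text{ on }[0,T+1].$$
Define $\varrho(r)$ by $\varrho=r$ near $0$ and $r\varrho''=\epsilon\eta\,b(t)$. For $t\ge T+2$ we have $\varrho=(1+\epsilon\eta)(r-r_\epsilon)$ with $r_\epsilon=O(\epsilon)$.

For $k$ supported in $\{0<t<1\}$ and $c$ near $1$, set
$$g=dr^2+\varrho^2\big[(1-\sigma)h_s+\sigma(1+\epsilon\eta)^{-2}h_{s+\epsilon}\big]+k,$$
$$\tilde w=(1-\sigma)r^{p(s)}Y_s+c\,\sigma\,(r-r_\epsilon)^{p(s+\epsilon)}Y_{s+\epsilon}.$$
On $\{r>0\}$, the error $E=\Delta_g^{J+1}\tilde w$ is supported in $\{-1\le t\le T+2\}$. It vanishes when $(\epsilon,k,c)=(0,0,1)$. Its integral is always zero, by the divergence theorem, because each $Y_s$ has mean zero.

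Identify $\mathcal P_a(g)$ with $\mathcal P=\mathcal P_a(C(h))$ by $L^2$ projection on a large ball. Then $P\mapsto\int PE\,dV_g$ defines a smooth map
$$\mathcal F(s,\epsilon,k,c)\in(\mathcal P/\mathbb R)^* .$$

*Step 2: solving $\mathcal F=0$.* Choose the eigenbasis $Z_i$ to contain $Y$. Then $\mathcal P/\mathbb R=\mathbb Rr^\alpha Y\oplus\mathcal P'$, where $\mathcal P'$ is spanned by the remaining nonconstant basis functions.

At the base point, $\partial_c\mathcal F$ vanishes on $\mathcal P'$ by orthogonality. On $r^\alpha Y$ it is a nonzero multiple of $(2\alpha+1)\|Y\|^2$, by Green's formula. Also $\partial_k\mathcal F=D$. By Lemma 2, there is a finite-dimensional space $\mathcal K$ of tensors, independent of $T$, which $D$ maps isomorphically onto $(\mathcal P')^*$.

The implicit function theorem gives a nondegenerate zero $(k,c)(s,\epsilon)\in\mathcal K\times\mathbb R$ of $\mathcal F$, with $k(s,0)=0$. We claim that
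$$\partial_\epsilon k(s_0,0)=O(1/T). \tag{3}$$

Modulo radial multiples of $Y$, homogeneity gives a finite sum
$$\partial_\epsilon E=r^{-3-\alpha}\sum_{i\ge1}\sigma^{(i)}(t)A_i,$$
where the functions $A_i$ on $S^2$ lie in the sector and do not depend on $T$. No term with $i=0$ occurs, because constant $\sigma$ gives, to first order, an exact solution on a cone.

Pair this with a basis function of $\mathcal P'$ of degree $\beta$. If $\beta<\alpha$, the result is at most $CT^{-1}\int_0^\infty e^{(\beta-\alpha)t}dt$ in size. If $\beta=\alpha$, it is zero, since by (A2) the angular factor is orthogonal to the sector. This proves (3).

*Step 3: the index form.* For small $\epsilon$, the function $r^2$ is strictly convex on $\{t\ge-2\}$. By an *arc* we mean a geodesic segment that ends at $t=T+2$ and starts either at $t=-1$ with $r'\ge0$, or at some $t_0\in[-1,T]$ with $r'=0$. The arcs form a compact family. We claim that, for $T$ large and fixed, $I$ is positive definite on normal fields along all arcs when $\epsilon>0$ and $(s,\epsilon)$ is near $(s_0,0)$.

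Otherwise, take a sequence of counterexamples with $\|X\|_{L^2}=1$ and $I(X)\le0$. The sectional curvature of $g$ is that of $C(h_s)$ plus $\epsilon\dot S+o(\epsilon)$, for a fixed function $\dot S$ on planes. The first term is nonpositive. Hence its contribution to $I(X)$ is $O(\epsilon)$, and so is $\int|X'|^2$. In the limit we obtain an arc $\gamma$ of $C(h)$ and a parallel field $X$ such that the planes $\Pi=\operatorname{span}(\gamma',X)$ contain $\partial_r$ and
$$\int\dot S(\Pi)\,d\tau\ge0. \tag{4}$$

Write $\Pi=\operatorname{span}(\partial_r,\mathbf e)$ with $|\mathbf e|_h=1$. The Riccati equation for the spheres $r=\text{const}$, together with (3), gives
$$-r^2\dot S(\Pi)=\tfrac12(\sigma'+\sigma'')B(\mathbf e,\mathbf e)+\eta b+O(1/T)\mathbf 1_{\{0\le t\le1\}} .$$

If the arc starts at $t\le1$, it crosses $\{1\le t\le2\}$. There $\eta b$ contributes a fixed positive amount to $-\int\dot S$. The other terms contribute $O(1/T)$, because $\int r^{-2}d\tau\le C$.

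If it starts at $t_0\in[1,T]$, then $r=e^{t_0}/\cos\phi$ and $r^{-2}d\tau=e^{-t_0}d\phi$. Here $\phi\in[0,\pi/2)$ is arclength along the projected $h$-geodesic, whose tangent is $\mathbf e$. Since $\sigma''=O(T^{-2})$ and $\log\cos\phi$ is integrable,
$$-e^{t_0}\!\int\dot S\,d\tau\ \ge\ \tfrac12\sigma'(t_0)\int_0^{\pi/2}B(\mathbf e,\mathbf e)\,d\phi-\frac C{T^2}+\frac{\eta}{4T}.$$

For large $T$ both cases contradict (4), which proves the claim. With $s,\epsilon$ now fixed, positivity persists for all $k$ near $k(s,\epsilon)$.

*Step 4: gluing.* Take a filling and a solution $w$ of (2) for $(h_s,Y_s)$. Shrink the filling by a factor $\delta$ and insert it in place of the tip of $g$. The functions $\delta^{p(s)}w(\cdot/\delta)$ converge to $r^{p(s)}Y_s$ smoothly on compact subsets of $\{r>0\}$. Join them to $\tilde w$ by a fixed cutoff in $\{-3<t<-2\}$. The result satisfies
$$\Delta^{J+1}\tilde w_\delta=u_\delta+E_\delta,$$
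where $u_\delta$ is a dipole, $\int E_\delta=0$, and $E_\delta\to E$.

By Lemma 1(b), the corresponding obstruction $\mathcal F_\delta(k,c)$ is continuous and converges to $\mathcal F$ locally uniformly. By degree theory it has a zero near that of $\mathcal F$. At this zero, Lemma 1(c) removes $E_\delta$ at the price of a term $O(r^{2J-1-a})$. This yields (2) for $(h_{s+\epsilon},Y_{s+\epsilon})$.

For a drop, add $c'\sigma(r-r_\epsilon)^{2J-1-\alpha'}Y'$ to $\tilde w_\delta$, with $c'\ne0$ small. The zero persists. The new term dominates at infinity, and its power of $r$ lies in $(-3,0)$.

Finally, the glued metric is a filling. Property (F2) follows from the old (F2) and the convexity of $r^2$. For (F3), note that on $\{t\ge T\}$ the metric is a warped product of nonpositive curvature. A segment with endpoints in $\{t>T+2\}$ splits into pieces in that region, at most two arcs, and at most one segment of the old filling with endpoints on $\{t=-1\}$. On each piece $I\ge0$. ∎

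### 2.3. Reaching a large exponent

For a metric of revolution $dy^2+f(y)^2d\theta^2$, let $Y_{\xi,q}$, $q=0,1,\dots$, be the eigenfunctions in the sector of $\cos\xi\theta$. Their eigenvalues $\lambda_{\xi,q}$ increase strictly with $q$.

Say that the metric has an *$R$-band* if $f$ is even, nonincreasing in $|y|$, and equal to $R\cos y$ for $|y|\le\frac12$. Put $x=\xi/R$. On the band, the substitution $Y=f^{-1/2}\psi(y)\cos\xi\theta$ turns $\Delta+\frac14$ into
$$L_x=-\partial_y^2+(x^2-\tfrac14)\sec^2y .$$
On $(-\frac\pi2,\frac\pi2)$ this operator has eigenvalues $(x+q+\frac12)^2$. Let $\psi_{x,q}$ be its normalized eigenfunctions.

**Lemma 3.** *Let $x$ be large and $q\le x/100$. Suppose $f$ is changed in $\{|y|\le\frac14\}$ so that $L_x$ becomes $L_x+W$, where $W=O(\sqrt x)$. Then*
$$\lambda_{\xi,q}=(x+q+\tfrac12)^2+\int W\psi_{x,q}^2+O(1),$$
*uniformly in $R$ and in the metric outside the band.*

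*Proof.* Localize the quadratic form with fixed cutoffs $\chi_1^2+\chi_2^2=1$, supported in $\{|y|<\frac12\}$ and $\{|y|>\frac14\}$. The error is $O(1)$. On the second set the form is at least $x^2\sec^2\frac14>1.06\,x^2$, which exceeds the eigenvalue in question.

By min-max, both $\lambda_{\xi,q}$ and the $q$th eigenvalue of $L_x+W$ are within $O(1)$ of the $q$th Dirichlet eigenvalue on the band. The gaps of $L_x$ exceed $2x$, so first-order perturbation theory has error $O(\|W\|_\infty^2/x)=O(1)$. ∎

The next proposition reaches any prescribed exponent, with no control on the size of the link. It will be used only once.

**Proposition 2.** *There are attainable pairs $(4h_*,Y_{\xi,0})$ such that $K_{h_*}<2$, the metric $h_*$ has an $R$-band with $R\in\sqrt2+\mathbb Z$, and both $R$ and $\xi/R$ are arbitrarily large.*

*Proof. Step 1: the start.* Consider $dr^2+\varrho(r)^2g_{S^2}$, with $\varrho$ convex, $\varrho=r$ near $0$, and $\varrho'=c>1$ near infinity. It is a filling of the round sphere of radius $c$. The decaying harmonic function with angular factor $Y_{1,0}$ is singular at $0$, by the maximum principle, and so is the potential of a dipole. Thus $(c^2g_{S^2},Y_{1,0})$ is attainable.

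Any smooth path of metrics of revolution, multiplied by a large and rapidly increasing factor, is admissible for a given nonconstant mode and has $\alpha<\frac12$.

Fix a metric $h_0=dy^2+f^2d\theta^2$ with a 2-band. Given $\xi_0$, choose $q$ with $\lambda_{0,q}(h_0)>\lambda_{\xi_0,0}(h_0)$. Deform the round sphere to a capped cylinder so long that $\lambda_{0,q}<\lambda_{1,0}$, and drop to $Y_{0,q}$. Then deform to $h_0$ and drop to $Y_{\xi_0,0}$. After a dilation, $(c_1^2\xi_0h_0,Y_{\xi_0,0})$ is attainable for all large $c_1$.

*Step 2: from $(c_1^2\xi h_0,Y_{\xi,0})$ to $(c_1^2(\xi+1)h_0,Y_{\xi+1,0})$.* We choose $\ell$ small, then $\xi_0$ large, then $c_1$ large, and let $\xi\ge\xi_0$. Let $0\le\chi\le1$ be even, supported in $[-\ell,\ell]$ and equal to $1$ near $0$. With $x=\xi/2$, put
$$h_s=a_s^2dy^2+f^2d\theta^2,\qquad a_s=1-4sx^{-1}\chi(y)\cos2\xi\theta .$$
These metrics have curvature $O(\xi)$. They are invariant under $y\mapsto-y$, $\theta\mapsto-\theta$ and $\theta\mapsto\pi/\xi-\theta$. Let $\lambda^+(s)$ and $\lambda^-(s)$ be the lowest eigenvalues with the parities of $\cos\xi\theta$ and of $y\sin\xi\theta$. They start at $\lambda_{\xi,0}$ and $\lambda_{\xi,1}$, and both remain $x^2+O(x)$.

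For $a=1-\epsilon\cos2\xi\theta$, the minimum of $\int au_\theta^2/\int au^2$ over functions of $\theta$ with the parities of $\cos\xi\theta$ is $\xi^2(1+\epsilon+O(\epsilon^2))$. For small $\epsilon\ge0$ this is at least $\xi^2$. Applying it on each parallel gives $\lambda^+(1)\ge x^2$.

To bound $\lambda^-(1)$, use the unperturbed eigenfunction as a test function. Its eigenvalue is $x^2+3x+O(1)$, so its mass outside $\{\chi=1\}$ is $O(1/x)$. Expanding the Rayleigh quotient gives
$$\lambda^-(1)\le x^2+3x-4x+o(x)<\lambda^+(1).$$
So we follow $\lambda^+$ from $s=0$ to $s=1$, drop to $\lambda^-$, and follow that back to $s=0$. There we drop to $Y_{\xi+1,0}$, as $\lambda_{\xi+1,0}<\lambda_{\xi,1}$ by Lemma 3.

It remains to make the two paths admissible. Choose a smooth vector field $X(y)\partial_y$ on $S^2$, with $X$ odd and $X'=2$ on $[-\ell,\ell]$, such that $X'\ge-C\ell$ and $|Xf'/f|\le C\ell$ everywhere. We have
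$$\mathcal L_Xh_s=2(X'+X\partial_y\log a_s)\,a_s^2dy^2+2Xff'\,d\theta^2 ,$$
and therefore
$$\pm\dot h_s+4x^{-1}\mathcal L_Xh_s\ge-C\ell\,\xi^{-1}h_s .$$
Pull each path back by the flow of $4x^{-1}X\partial_y$, which preserves the sectors. Along each path, let the logarithm of the factor multiplying the metric increase linearly by $\frac12\log(1+1/\xi)$. For small $\ell$, the resulting metrics increase strictly. For large $c_1$, they have $K<1$ and the drops are smaller than $\frac12$. Proposition 1 applies.

*Step 3: forming the band.* For large $\xi$, write $c_1^2\xi h_0=2(dy^2+f_1^2d\theta^2)$. Then $f_1(0)\asymp\sqrt\xi$. As $\xi\to\infty$, the curvature tends to zero and $f_1/f_1(0)\to1$ smoothly on compact sets.

Choose an even function $\phi$, nonincreasing in $|y|$ and supported in $[-10,10]$, with
$$\phi''\ge-\tfrac32,\qquad 1\le\phi(0)\le2,\qquad e^\phi f_1=R\cos y\ \text{ for }|y|\le\tfrac12,\qquad R\in\sqrt2+\mathbb Z.$$
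This is possible because $\sec^2\frac12<\frac32$. The metrics $2^{1+s}(dy^2+e^{2s\phi}f_1^2d\theta^2)$ increase strictly. The metric in parentheses has curvature at most $\frac32+o(1)$. Follow $Y_{\xi,0}$ along this path and call the endpoint $4h_*$. Both $R$ and $\xi/R$ are of order $\sqrt\xi$. ∎

### 2.4. Final steps

We now send the exponent to infinity while the link grows only from $4h_*$ to $16h_*$. All constants in this subsection are independent of $h_*$.

**Lemma 4.** *Let $\kappa>0$ be small and $N$ large depending on $\kappa$. Suppose $N^2\le\lambda_{\xi,q}(h_*)\le4N^2$ and $\sqrt N\le q\le2\sqrt N$. There is a path of metrics of revolution $h_s$, with $h_0=h_*$ and $K_{h_s}<3$, such that:*

*(a) $\lambda_{\xi,q}(h_1)-\lambda_{\xi,q}(h_0)\ge\Gamma:=c_0\kappa\sqrt N$;*

*(b) if $\xi'/R\in[N/2,3N]$ and $q'\le2\sqrt N$, then $\lambda_{\xi',q'}$ changes by at most $C(\kappa q'+1)$ along the path;*

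*(c) $\left|\int\dot h_s(\gamma',\gamma')\right|\le CN^{-7/4}$ along every unit speed $h_s$-geodesic of length at most $1$.*

*Proof.* Here $x\in[N/2,3N]$. The function $\psi=\psi_{x,q}$ solves $-\psi''+Q\psi=\omega\psi$, where $Q=(x^2-\frac14)\tan^2y$ and $N^{3/2}\le\omega\le CN^{3/2}$. Put $\ell=N^{-1/4}/5$, so that $Q\le\omega/2$ on $[-\ell,\ell]$. We first show that
$$\mathcal E:=\psi'^2+(\omega-Q)\psi^2\asymp N^{7/4}\quad\text{on }[-\ell,\ell]. \tag{5}$$
Since $\mathcal E'=-Q'\psi^2$, the values of $\mathcal E$ on this interval are comparable. Its integral there is at most $2\omega$, which gives the upper bound. If half the mass of $\psi^2$ lies in the interval, that integral is at least $\omega/4$. Otherwise $2\mathcal E(0)=\int|Q'|\psi^2\ge Q'(\ell)/2$. Either case gives the lower bound.

Let $\chi\ge0$ be a standard cutoff supported in $[\ell/4,\ell]$ and equal to $1$ on $[\ell/2,3\ell/4]$. With $h_*=dy^2+f^2d\theta^2$, define
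$$U=-\kappa N^{-5/4}\chi\psi\psi',\qquad W=U',\qquad f_s^{-2}=f^{-2}+sW/\xi^2,\qquad h_s=dy^2+f_s^2d\theta^2 .$$
By (5) and the equation for $\psi$,
$$|U^{(i)}|\le C\kappa N^{(3i-1)/4}\qquad(0\le i\le3).$$
Hence the curvature changes by $O(\kappa)$. In the sector $\xi'$, the potential changes by $s(\xi'/\xi)^2W+O(\kappa)$, so Lemma 3 applies.

The Prüfer angle of $\psi$ turns at a rate comparable to $N^{3/4}$ on $[0,\ell]$. Together with (5), this gives
$$\int W\psi^2=2\kappa N^{-5/4}\int\chi(\psi\psi')^2\asymp\kappa\sqrt N,$$
which proves (a).

For the modes in (b), the mean of the potential $Q$ is $O(N(q'+1))$, whereas $Q\ge cN^{3/2}$ on the support of $W$. Their mass there is thus $O((q'+1)/\sqrt N)$. This proves (b).

For (c), we have $\dot h_s(\gamma',\gamma')=-(f_s^2\theta')^2W/\xi^2$. The Clairaut constant $f_s^2\theta'$ is at most $2R$ in size. So it suffices to show that $\left|\int W(y(\tau))\,d\tau\right|\le CN^{1/4}$.

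The geodesic equation is
$$y''=(1-y'^2)f_s'/f_s,\qquad f_s'/f_s=-\tan y+O(N^{-3/4})\mathbf 1_{\operatorname{supp}W}\quad\text{in the band}.$$
Thus $-2y\le y''\le0$ while $0<y<\frac12$. By concavity and Sturm comparison, the geodesic meets $\{\ell/4\le y\le\ell\}$ in a bounded number of intervals on which $y$ and $y'$ are monotone.

Where $|y'|\le N^{-1/2}$ we have $|y''|\ge cN^{-1/4}$. This part lasts for a time $O(N^{-1/4})$ and contributes $O(N^{1/4})$. On the rest, integrate $W\,d\tau=dU/y'$ by parts. Since $y'$ is monotone, the result is $O(N^{1/2}\sup|U|)=O(N^{1/4})$. ∎

*Proof of Theorem 1.* We choose $\kappa$ small, then $\eta$ small, and then $h_*$ from Proposition 2 with $R$ and $\xi/R$ large. The variable $N$ runs through powers of two.

*Density of eigenvalues.* As $q$ runs through $L$ consecutive integers, the numbers $q\sqrt2$ are $C/L$-dense modulo $1$. Hence the numbers $\xi/R+q=(\xi+qR)/R$ are $C/(RL)$-dense. By Lemma 3, near $[N^2,4N^2]$ the eigenvalues with $q$ in a given subinterval of $[0,2\sqrt N]$ of length $\eta\sqrt N$ have gaps at most
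$$C\sqrt N/(R\eta)+C<\Gamma/20 .$$
In particular, we may end the path of Proposition 2 by dropping to a mode that satisfies the hypotheses of Lemma 4.

*One cycle.* Let $\lambda$ be the eigenvalue of the current mode. Choose a second mode with $q'\le\eta\sqrt N$ and eigenvalue in $[\lambda+\Gamma/2,\lambda+2\Gamma/3]$. By Lemma 4(b), it moves by less than $\Gamma/4$. At $s=1$ it therefore lies below the current mode.

Follow the current mode to $s=1$, drop to the second mode, and follow that back to $s=0$. Then drop to a mode with $\sqrt{2N}\le q\le2\sqrt N$ and eigenvalue in $[\lambda+\Gamma/4,\lambda+\Gamma/3]$. This mode satisfies the hypotheses of Lemma 4 for $N$ or $2N$. Crossing $[N^2,4N^2]$ in this way takes $O(N^{3/2}/\kappa)$ paths, and each drop changes the exponent by $O(N^{-1/2})$.

*Admissibility.* Multiply the metrics by $c^2$, where $c$ increases within $[2,4]$. Then $K<1$. By Lemma 4(c), condition (A1) holds if $1/c$ decreases linearly by $\mu=CN^{-7/4}$ along each path.

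In a sector being followed, the exponents with indices $q$ and $q-i$ differ by $i/c+O(\kappa N^{-1/2})$. So (A2) holds as long as $1/c$ avoids
$$\mathcal B_N=\{z:\operatorname{dist}(iz,2\mathbb Z)\le C_1\kappa N^{-1/2}\text{ for some }1\le i\le2\sqrt N\}.$$
Consider an interval of length $d_N=C_2N^{-1/4}$. In it, $\mathcal B_N$ has $O(Nd_N)$ components, of total length at most
$$4C_1\kappa\,d_N+O(N^{-1/2}\log N)\le d_N/2 .$$
Since $N\mu\to0$, the complement contains at least $d_N/(3\mu)$ disjoint closed intervals of length $\mu$. For a suitable $C_2=C_2(\kappa)$, there is one for each path. We use them in order, and pass from one to the next by dilations, which are always admissible.

The sum of the $d_N$ over all the $N$ that occur is less than $\frac14$ if the first $N$ is large. Hence $c$ stays below $4$. After any number of cycles, we may dilate to $h_\infty=16h_*$. The modes at the ends of the cycles are the required $Y_i$. ∎

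## 3. Proof of Theorem 2

We begin with $n=3$. Fix a metric $g_\infty$ on $S^3$ that equals $C(h_\infty)$ on a ball $\{r\le2\}$ about a point $o$, is smooth away from $o$, and is invariant under the circle of rotations. It does not depend on $m$.

Choose $\Lambda>\lambda_m(g_\infty)$ outside the spectrum. Let $\Pi_g$ be the spectral projection of $\Delta_g$ for $(0,\Lambda)$, and let $\mathcal V$ be the range of $\Pi_{g_\infty}$. As operators on $L^2$, both $\Pi_g$ and $\Delta_g\Pi_g$ depend smoothly on $g\in L^\infty$ near $g_\infty$. They are also continuous along uniformly equivalent metrics converging almost everywhere, since Rellich's theorem then gives norm convergence of the resolvents.

Near $o$, each $\varphi\in\mathcal V$ is a convergent series in the functions $r^{\nu_i+2j}Z_i$. If $\varphi\ne0$, unique continuation shows that it is not constant there. Thus
$$\varphi=\varphi(o)+P+o(r^\beta),\qquad P\ne0\text{ homogeneous of degree }\beta>0. \tag{6}$$
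Since $\mathcal V$ is finite-dimensional, only finitely many $\beta$ and finitely many angular frequencies occur in it.

By Theorem 1, choose an attainable $(h_\infty,Y)$ whose exponent $\alpha$ and angular frequency exceed all of these. As $\alpha_{i+1}-\alpha_i\to0$, we can also arrange that $p=2J-1-\alpha\in(-1,0)$.

Let $\zeta(r)$ equal $1$ for $r\le\frac12$ and $0$ for $r\ge1$, and put $w=\zeta r^pY\in L^2$. For $g=g_\infty+k$, with $k$ supported in $\{0<r<\frac12\}$, let $E=\Delta_g^{J+1}w$ away from $o$. Define $\mathcal G(k)\in\mathcal V^*$ by
$$\mathcal G(k)\varphi=\int\big(w\,\Delta_g^{J+1}\Pi_g\varphi-E\,\Pi_g\varphi\big)\,dV_g . \tag{7}$$
Different angular frequencies are orthogonal, so $\mathcal G(0)=0$.

**Lemma 5.** *The differential of $\mathcal G$ at $0$ is onto.*

*Proof.* Given $0\ne\varphi\in\mathcal V$, take $P$ from (6). By Lemma 2, choose $k$ with $D(k,P)\ne0$, and let $k_\tau=k(\cdot/\tau)$ in Cartesian components. These tensors are bounded in $L^\infty$. So the variations of $\Pi_g$, $\Delta_g^{J+1}\Pi_g$ and $dV_g$ contribute $O(1)$ to the derivative of (7).

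The variation of $E$ contributes $-D(k_\tau,\varphi)$. Since $D(k_\tau,1)=0$, scaling gives
$$d\mathcal G_0(k_\tau)\varphi=-\tau^{\beta-\alpha}\big(D(k,P)+o(1)\big)+O(1).$$
This is nonzero for small $\tau$, because $\beta<\alpha$. Thus no nonzero $\varphi$ annihilates the image. ∎

*Proof of Theorem 2.* Restrict $k$ to a finite-dimensional space on which $d\mathcal G_0$ is an isomorphism. On a small ball in this space, $\mathcal G$ has degree $\pm1$.

Replace the tip of $g$ by the filling for $(h_\infty,Y)$, shrunk by a factor $\delta$. This gives smooth metrics $g_{\delta,k}$ on $S^3$. Replace $r^pY$ by the rescaled solution of (2). That solution converges to $r^pY$ smoothly away from $o$. It also converges in $L^2$, because $p>-1$ and $J\ge1$.

The resulting maps $\mathcal G_\delta$, defined by (7), therefore converge uniformly to $\mathcal G$. For small $\delta$ they have degree $\pm1$, and $\lambda_m(g_{\delta,k})<\Lambda$. Fix such a $\delta$. By (2), there is a vector $v\ne0$ at $o$ such that
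$$\mathcal G_\delta(k)\varphi=d(\Pi_{g_{\delta,k}}\varphi)_o(v).$$
Replace this derivative by a difference quotient between $o$ and a sufficiently near point $y$ in the direction $v$. The degree is unchanged, so the new map has a zero $k$. For that metric, every eigenfunction with eigenvalue below $\Lambda$ takes the same value at $o$ and at $y$.

It remains to control the geometry. Take the ball of tensors $k$ small, and then $\delta$ small. The volume is then at most $2V(g_\infty)$. Let $\Omega$ be a small ball $\{r\le C\delta\}$ whose interior contains the compact sets in (F1) and (F3). Outside $\Omega$, the sectional curvature is at most a constant $K_0\ge1$ independent of $m$. Also, $r^2$ is strictly convex on $\{r\le2\}\setminus\Omega$.

Let $X$ be a field vanishing at the ends of a geodesic segment of length at most $K_0^{-1/2}$. Prolong the segment until its ends are outside $\Omega$, extending $X$ by zero. It meets $\Omega$ in at most one interval, on which $I\ge0$ by (F3). On each remaining piece, $X$ vanishes at one end, so $I\ge0$ by Wirtinger's inequality. Hence the conjugate radius is at least $K_0^{-1/2}$.

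By (F2) and convexity, no closed geodesic lies in $\{r<2\}$. A closed geodesic of length below $1$ therefore avoids $\{r<1\}$. It lies in a fixed compact region where the metric is $g_\infty$, so its length is bounded below independently of $m$. Klingenberg's lemma now bounds the injectivity radius from below.

For $n>3$, take the product with a fixed flat torus. Its eigenfunctions with eigenvalue below $\Lambda$ are sums of products whose first factors have eigenvalue below $\Lambda$. They agree at $(o,0)$ and $(y,0)$, and we still have $\lambda_m<\Lambda$. Rescaling to unit volume completes the proof. ∎

**Remark.** A zero of $\mathcal G_\delta$ itself gives a metric for which $\Phi^m$ is not an immersion. We have not estimated $i_0$. The construction also does not decide whether an upper bound on sectional curvature could replace the lower Ricci bound.

## 4. Proof of Theorem 3

Scale so that $\operatorname{inj}(M)=1$ and $V(M)=A$, and put $a=2+A$. All constants in this section are absolute.

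**Theorem 5 (Croke [6], Grigor'yan [8, Theorem 15.14]).** *On a closed surface with $\operatorname{inj}\ge1$, the heat kernel satisfies*
$$p(t,x,y)\le Ct^{-1}e^{-d(x,y)^2/5t}\qquad(0<t\le1).$$

Here Croke's inequality supplies the Faber–Krahn inequality in balls of fixed radius that Grigor'yan's theorem requires.

Fix $x\in M$. Let $z$ map $B(x,\frac12)$ conformally onto the unit disc, with $z(x)=0$, and write $g=\mu|dz|^2$. Let $D_\rho=\{|z|<\rho\}$, and let $\Delta_0$ be the Euclidean Laplacian, with the same sign convention as $\Delta$.

**Lemma 6.** *There is $\rho_0>0$ such that $\|\mu\|_{L^3(D_{\rho_0})}\le CA$.*

*Proof.* Every chord of $B(x,\frac12)$ has length at most $1$, and so is minimizing. Let $f$ be Lipschitz and vanish on the boundary. On each chord, apply the index form to $f$ times the unit normal. Integrating over all chords by Santaló's formula gives
$$2\int Kf^2\,dV\le\int|\nabla f|^2\,dV. \tag{8}$$

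All remaining integrals are Euclidean. Put
$$Z=\int_{D_{\rho_0}}\mu^3,\qquad \omega=Z^{-1}\mu^3\mathbf 1_{D_{\rho_0}},\qquad H=\int\omega\log\omega .$$
Let $G$ solve $\Delta_0G=\omega$ with zero boundary values. For small $\rho_0$ we have $H\ge0$ and $G>1$ on $D_{2\rho_0}$. The inequality $\int F\omega\le H+\log\int e^F$, applied to the Green function, gives $\max G\le H+C$.

Define $f\ge0$ by $f^2=G^2/2$ where $G\le1$, and $f^2=G-\frac12$ elsewhere. The flux of $G$ through each level set is at most $1$, with equality for levels below $1$. By the coarea formula,
$$\int|\nabla f|^2\le\tfrac12+\tfrac14\log(2\max G),\qquad \Delta_0f^2=\omega-\omega',$$
where $\omega'=|\nabla G|^2\mathbf 1_{\{G<1\}}$ is a probability density. It is bounded by $C$, since it vanishes on $D_{2\rho_0}$.

Now $2K\mu=\Delta_0\log\mu$, and $\int\omega'\log\mu\le\log(CA)$ by Jensen's inequality. So (8) yields
$$\int\omega\log\mu\le\log(CA)+\tfrac14\log(2H+C).$$
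Therefore $\log Z=3\int\omega\log\mu-H\le3\log A+C$. ∎

*Proof of Theorem 3.* The Euclidean gradient of $d(x,\cdot)$ has length $\sqrt\mu$. By Lemma 6 and Morrey's inequality, $d(x,\cdot)\le C\sqrt A\,|z|^{2/3}$ on $D_{\rho_0}$. Hence $D_\rho\subset B(x,\frac14)$ for $\rho=c/a$.

We approximate $z$ by eigenfunctions. Extend $z$ by zero to a function $F$ on $M$, and put
$$v(t)=e^{-t\Delta}F-F,\qquad \vartheta(t)=e^{-t\Delta}\mathbf 1_{M\setminus B(x,5/16)}.$$
Write $\delta$ for any quantity $Cae^{-c/t}$, and take $t$ so small that $\delta\le\frac12$. By Theorem 5, up to time $2t$ we have $\vartheta\le\delta$ on $B(x,\frac14)$ and $\vartheta\ge\frac12$ on $\partial B(x,\frac38)$.

Since $z$ is harmonic, $v$ solves the heat equation in $B(x,\frac38)$ with zero initial values, and $|v|\le2$. The maximum principle gives $|v|\le4\vartheta$ there.

Let $\Pi$ project onto the eigenvalues at most $t^{-2}$. For $t\le\tau\le2t$, Theorem 5 gives
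$$\|(1-\Pi)e^{-\tau\Delta}F\|_\infty\le Ct^{-1/2}e^{-1/(2t)}\sqrt A\le\delta .$$
The same bound holds for any function bounded by $1$ in place of $F$. Put
$$f=\frac1t\int_t^{2t}\Pi e^{-\tau\Delta}F\,d\tau,\qquad\text{so that}\qquad \Delta f=\frac1t\,\Pi\,(e^{-t\Delta}-e^{-2t\Delta})F .$$
The preceding estimates show that $|f-z|+|\Delta f|\le\delta$ on $B(x,\frac14)$.

In the chart, $\Delta_0(f-z)=\mu\Delta f$. Lemma 6 and the interior $W^{2,3}$ estimate bound the Euclidean gradient of $f-z$ by $Ca\delta$ on $D_{\rho/2}$. Choose $t=c'/\log a$ with $c'$ small. Then
$$|\nabla(f-z)|\le\tfrac12\ \text{ on }D_{\rho/2},\qquad |f-z|\le\rho/8\ \text{ on }B(x,\tfrac14).$$
So $df_x$ is injective, and $f$ separates $x$ from every other point of $B(x,\frac14)$. The function $\Pi e^{-t\Delta}\mathbf 1_{B(x,1/8)}$ separates $x$ from the remaining points, since it exceeds $\frac12$ at $x$ and is less than $\frac12$ outside $B(x,\frac14)$.

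As $x$ was arbitrary, any basis of the eigenfunctions with eigenvalue at most $t^{-2}$ embeds $M$. Their number is at most
$$e\int_Mp(t^2,y,y)\,dV(y)\le CAt^{-2}\le CA\log^2(2+A).\qquad∎$$
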